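# Inverse regression for multivariate responses without the linearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regressions in which $q$ responses depend on $p$ sub-Gaussian predictors through $\kappa$ linear indices, continuously in total variation, with $q$ and $\kappa$ fixed. Suppose that the first two inverse moments detect dependence under every sub-Gaussian law of the indices. We show that an iterated inverse regression then finds a nearly sufficient reduction of bounded dimension, in polynomial time and from $O(p)$ observations, with no linearity condition. If this coverage property fails, there is a design under which low-degree polynomials cannot detect dependence from $p^{3/2-\epsilon}$ observations. For additive normal errors, and other error families with identifiable mixtures, the property holds for generic $C^1$ links when $q\ge\kappa+2$ and fails on an open set of links when $q\le\kappa+1$. Under coverage and further conditions on the predictor density and the link, the central subspace is estimated at rate $\sqrt{p/n}+n^{-1/(\kappa+2)}$. The constants are large and not explicit.

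*Keywords:* Central subspace; Coverage condition; Dimension reduction; Linearity condition; Multivariate response

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y\in\mathbb R^q$. One looks for a $p\times\kappa$ matrix $B$ with

$$Y\perp X\mid B'X. \tag{1}$$

The smallest column space of such a matrix, when it exists, is the central subspace (CS) (Cook, 1998).

Sliced inverse regression (SIR) (Li, 1991) and sliced average variance estimation (SAVE) (Cook and Weisberg, 1991) reduce this problem to an eigenvalue decomposition. Their multivariate versions include most predictable variates (Li et al., 2003), $k$-means inverse regression (Setodji and Cook, 2004) and projective resampling (Li et al., 2008). Lue (2009) averaged the SIR matrices of the separate responses.

These methods rest on assumptions of two kinds, listed together in Corollary 1 of Lue (2009). The coverage condition requires the inverse moments to see the whole regression. The linearity and constant covariance conditions restrict the law of $X$. In this literature, additional responses are mainly an obstacle, because they make slicing harder.

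In this article we show that a fixed number of responses can replace both kinds of assumption, and we determine that number for generic links. The *coverage order* of a regression, defined in Section 2, is the number of inverse moments needed to detect dependence under the least favorable law of the indices. For $Y=g(B'X)+\varepsilon$ with nonsingular normal errors, we prove the following.

| Number of responses | Largest coverage order among generic $C^1$ links |
|---|---|
| $q\ge 2\kappa+1$ | 1 |
| $\kappa+2\le q\le 2\kappa$ | 2 |
| $q=\kappa+1$ | 3 |
| $q\le\kappa$ | unbounded |

We also show that order two is the boundary for estimation from $O(p)$ observations. At order at most two, a polynomial-time procedure finds a nearly sufficient reduction under every sub-Gaussian design. Above order two, low-degree polynomials fail under some such design, even one that satisfies the linearity and constant covariance conditions. Thus $\kappa+2$ responses suffice for generic links, even when the design is chosen after the link.

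Section 2 gives the model and reviews related work. Section 3 proves the table. Section 4 contains the estimator, its rate for the CS under additional regularity, and the lower bound. Examples follow in Section 5 and concluding remarks in Section 6.

We write $\mathscr S(A)$ for the column space of $A$, $P_V$ for the projection onto $V$, and $Q_V=I-P_V$. The symbol $\|\cdot\|$ denotes the operator norm for matrices and the total variation distance, the supremum over events, for laws. The Frobenius norm is $\|\cdot\|_F$, and $\tilde x=(1,x')'$. Constants $c,C>0$ may change between lines but never depend on $n$ or $p$. Running time counts arithmetic operations and symmetric eigenvalue decompositions.

## 2. General regression context

### 2.1. Model and loss

A *response kernel* is a family $\pi=(\pi_u)_{u\in\mathbb R^\kappa}$ of laws on $\mathbb R^q$ that is continuous in total variation. We observe $n$ independent copies of $(X,Y)$, where

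$$Y\mid X\sim\pi_U,\qquad U=a+B'X.$$

The kernel, $a$, $B$ and the law of $X$ are unknown. For some $K\ge1$ we assume

$$|a|\le K,\qquad \|B\|\le K,\qquad E\exp\{(v'X)^2/K^2\}\le2\quad\text{for all }|v|=1. \tag{2}$$

The predictors may be discrete, clustered or nonlinearly related.

The information lost by recording only the cell of $X$ in a finite partition $\mathcal C$ is measured by

$$\Delta(\mathcal C)=E\|\mathcal L(Y\mid X)-\mathcal L(Y\mid\mathcal C)\|.$$

If the cells depend only on $P_VX$ and $\Delta(\mathcal C)$ is small, then $V$ is nearly sufficient. This notion is meaningful even when the CS does not exist.

### 2.2. Coverage order

**Definition.** The *coverage order* $\operatorname{ord}(\pi)$ is the smallest $k\ge1$ with the following property. For every sub-Gaussian law of $U$, with $Y\mid U\sim\pi_U$, if all moments of $U\mid Y$ of order at most $k$ are almost surely constant, then $U\perp Y$. If there is no such $k$, the order is infinite.

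Order at most two means that SIR and SAVE never both vanish when $Y$ depends on $U$. They need not find every direction. The order depends only on the $\kappa$-dimensional kernel.

### 2.3. Earlier methods

The linearity condition holds approximately for most directions (Hall and Li, 1993), but need not hold for the directions of a given regression. Xia et al. (2002), Li and Dong (2009) and Ma and Zhu (2012) avoid it through smoothing or nonlinear estimating equations, with theory for fixed $p$. Lin et al. (2018) showed that SIR is consistent exactly when $p/n\to0$, under linearity and coverage.

For normal predictors, Damian et al. (2024, 2025) characterized the sample size needed by efficient procedures through inverse Hermite moments, with lower bounds in restricted models of computation. Latourelle-Vigeant and Misiakiewicz (2026) treat spherically symmetric predictors. For general designs, the closest results concern one index and a monotone link (Kalai, 2004; Kalai and Sastry, 2009; Gollakota et al., 2023).

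We use three established devices.

- Our update is the multicalibration step of Hébert-Johnson et al. (2018), applied to squares of affine forms. Deducing accuracy from small covariances within cells follows Kalai (2004) and Globus-Harris et al. (2023).
- Our lower bound uses the hidden-direction design of Diakonikolas et al. (2017), with a Hermite calculation as in Damian et al. (2024).
- Genericity is expressed through polynomial perturbations, as in Sauer et al. (1991).

## 3. Coverage with a multivariate response

In this section $\pi_u=F_{g(u)}$, where $g:\mathbb R^\kappa\to\mathbb R^q$ is a $C^1$ link. The family $(F_\theta)_{\theta\in\mathbb R^q}$ is continuous in total variation and has *identifiable mixtures*: the law $\int F_\theta\,\mu(d\theta)$ determines the probability measure $\mu$.

One example is $Y=g(U)+\varepsilon$, where the independent error has a density and a nowhere vanishing characteristic function. Its coordinates may be correlated. Another is a vector of conditionally independent Poisson counts with log means $g(U)$.

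Coverage can then be read from the level sets of $g$.

**Proposition 1.** *We have $\operatorname{ord}(\pi)>k$ if and only if two distinct level sets of $g$ carry probability measures with equal moments up to order $k$. Each measure can be taken to have at most $\binom{\kappa+k}{k}$ atoms.*

**Proof.** The mean of an integrable random vector lies in the convex hull of any set that carries its law. Apply this to the vector of monomials of degrees $1,\dots,k$. Carathéodory's theorem gives the bound on the number of atoms.

Given two such finitely supported measures, let $U$ follow their equal mixture. The law of $U\mid Y$ is again a mixture of the two, so its moments up to order $k$ are constant. Since $\theta\mapsto F_\theta$ is injective, $Y$ depends on $U$.

Conversely, suppose that $Y$ depends on $U$ and these inverse moments are constant. Let $R$ be a polynomial of degree at most $k$ with $ER(U)=0$. The signed measure $\mu_R(A)=E[R(U)1\{g(U)\in A\}]$ satisfies $\int F_\theta\,\mu_R(d\theta)=0$. Its positive and negative parts have equal mass, so identifiability gives $\mu_R=0$. Hence almost all conditional laws of $U$ given $g(U)$ have the same moments up to order $k$. Since $g(U)$ is not constant, two of them lie on distinct level sets. ∎

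**Theorem 1.**

(a) *Let $g_0$ be any $C^1$ link. For Lebesgue almost every polynomial map $h:\mathbb R^\kappa\to\mathbb R^q$ of degree at most $2\binom{\kappa+3}{3}$, the link*

$$g(u)=g_0(u)+e^{-|u|^2}h(u) \tag{3}$$

*has coverage order one if $q\ge2\kappa+1$, at most two if $q\ge\kappa+2$, and at most three if $q\ge\kappa+1$. In each of these cases its level sets are finite.*

(b) *The three thresholds are sharp. There is a nonempty $C^1$-open set of links of order greater than one if $q\le2\kappa$, greater than two if $q\le\kappa+1$, and greater than any prescribed $k$ if $q\le\kappa$.*

**Proof.** (a) Consider a manifold $\mathcal M$ of configurations of $J\le2\binom{\kappa+3}{3}$ distinct points. Impose $e$ independent linear equations on the values of $g$ at these points. By polynomial interpolation, the values can be prescribed freely through $h$. The pairs consisting of $h$ and a solving configuration therefore form a $C^1$ manifold of codimension $e$.

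If $e>\dim\mathcal M$, this manifold has smaller dimension than the space of coefficients, so its projection to that space is null. For almost every $h$, there is then no solution.

For $q\ge2\kappa+1$, this rules out $g(u_1)=g(u_2)$ with $u_1\ne u_2$. The link is injective, and Proposition 1 gives order one. For $q\ge\kappa+1$, it rules out $\kappa+2$ points in one level set, because $(\kappa+1)q>(\kappa+2)\kappa$.

Now take two measures as in Proposition 1, with $k=2$ or $3$ and with $J$ atoms in total. They have the same mean and covariance, so their supports span the same affine space, of dimension $r$ say. The supports are disjoint, so $r\ge1$ and $J\ge2r+2$.

Configurations of $J$ points with an $r$-dimensional affine span form a manifold of dimension $(r+1)(\kappa-r)+Jr$. Constancy of $g$ on each support imposes $e=(J-2)q$ equations. Therefore

$$e-\dim\mathcal M=(J-r-3)(\kappa-r)+(J-2)(q-\kappa)-2r. \tag{4}$$

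The first term is nonnegative. If $q\ge\kappa+2$, the second is at least $4r$, so (4) is positive. There are finitely many choices of $r$ and of the support sizes. Hence the order is at most two for almost every $h$.

If $q=\kappa+1$, then (4) is positive whenever $J\ge2r+3$. It remains to show that equal third moments exclude $J=2r+2$. In that case each measure has $r+1$ atoms. Normalize the common mean and covariance to $0$ and $I_r$.

For a measure with atoms $u_i$ and weights $w_i$, the vectors $\sqrt{w_i}\,\tilde u_i$ then form an orthonormal basis of $\mathbb R^{r+1}$. For every $b$, the eigenvalues of $E\{(b'U)\tilde U\tilde U'\}$ are consequently the numbers $b'u_i$. This matrix is the same for both measures. Choosing $b$ to separate all $J$ atoms gives a contradiction.

(b) A smooth compactly supported link can have arbitrary values and Jacobians at finitely many points. Also, a zero of a map with surjective derivative persists under small $C^1$ perturbations. It is thus enough to construct configurations for Proposition 1 whose defining equations have surjective derivative.

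For $q\le2\kappa$, choose $g(u_1)=g(u_2)\ne g\{(u_1+u_2)/2\}$, with the Jacobians at $u_1$ and $u_2$ jointly of rank $q$. The uniform law on $\{u_1,u_2\}$ and the point mass at the midpoint have the same mean.

For $q=\kappa+1$, write $u=(t,z)\in\mathbb R\times\mathbb R^{\kappa-1}$. Consider the collinear points $u_i=(t_i,\alpha+t_i\beta)$, $i=1,\dots,4$, near $t_i=i$ and $\alpha=\beta=0$. At this base configuration set $g(u_1)=g(u_3)=0$ and $g(u_2)=g(u_4)=(1,0,\dots,0)'$. Prescribe the Jacobian $(t,z)\mapsto(t,0,z)$ at $u_1,u_2$, and $(t,z)\mapsto(0,t,0)$ at $u_3,u_4$.

The differential of $(g(u_1)-g(u_3),\,g(u_2)-g(u_4))$ is

$$(dt_1,-dt_3,d\alpha+d\beta;\ dt_2,-dt_4,d\alpha+2d\beta),$$

which is bijective. The third divided difference at $t_1<\dots<t_4$ annihilates quadratics and has coefficients of alternating sign. Its normalized positive and negative parts are the required measures. For smaller $q$, retain the first $q$ coordinates of $g$.

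For $q\le\kappa$, let $\mu(u)$ be the vector of monomials of degrees $1,\dots,k$. Its mean under $N(0,I_\kappa)$ is interior to the convex hull of $\mu(\mathbb R^\kappa)$, since no nonzero nonnegative polynomial has normal mean zero. It is therefore interior to the convex hull of $\mu(S_0)$ for some finite set $S_0$. This remains true after small displacements of the points.

Choose such a displaced copy $S_1$ disjoint from $S_0$. Let $g$ take one value on $S_0$ and another on $S_1$, with Jacobian of rank $q$ at all these points. Every nearby link has two level sets that carry measures with the standard normal moments up to order $k$. ∎

## 4. Estimation without the linearity condition

We return to an arbitrary response kernel. Let $A_1,A_2,\dots$ enumerate the sets $\{y:y\le t\}$ with $t\in\mathbb Q^q$. They serve as cumulative slices, and they determine finite signed measures on $\mathbb R^q$. Put $m_s(u)=\pi_u(A_s)$.

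### 4.1. Algorithm

Fix an integer $N\ge2$ and put $T=N^{2N+4}$. Divide the sample into $T$ blocks of size $\lfloor n/T\rfloor$, and divide $[0,1]^N$ into $N^N$ cubes of side $1/N$. We update fitted slice probabilities $f^t:\mathbb R^p\to[0,1]^N$, starting from $f^1=0$. Steps 1–3 are run for $t=1,\dots,T$.

1. For each cube $c$ and each $s\le N$, use block $t$ to compute the sample version $\hat M^t_{cs}$ of
$$M^t_{cs}=E\big[1\{f^t(X)\in c\}\{1(Y\in A_s)-f^t_s(X)\}\tilde X\tilde X'\big].$$
2. Among the eigenvalues of all these matrices, let $\hat\lambda_t$ have the largest modulus. Let $(c,s)$ index its matrix, and let $v_t$ be a unit eigenvector.
3. Add $T^{-1/2}\operatorname{sign}(\hat\lambda_t)\,1\{f^t(x)\in c\}(v_t'\tilde x)^2$ to coordinate $s$ of $f^t(x)$, and truncate to $[0,1]$. Call the result $f^{t+1}$.
4. Let $\hat t$ minimize $|\hat\lambda_t|$. Return the partition $\hat{\mathcal C}$ that classifies $x$ by the cube containing $f^{\hat t}(x)$. Return also the span $\hat V$ of $v_1,\dots,v_T$ with their first coordinates deleted.

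The cells depend only on $P_{\hat V}X$. The matrices contain residual first and second inverse moments, as in Li (1992), computed within categories as in Chiaromonte et al. (2002). Here the categories come from the current fit.

### 4.2. Development

The first lemma needs no coverage assumption. Put $\rho_t=\max_{c,s}\|M^t_{cs}\|$.

**Lemma 1.** *If (2) holds and $n\ge N^{10N+16}p$, then $E\rho_{\hat t}\le CN^{-N-1}$, where $C$ depends only on $K$.*

**Proof.** Given the earlier blocks, $\hat M^t_{cs}$ averages independent matrices $\omega\tilde X\tilde X'$ with $|\omega|\le1$. Their quadratic forms at unit vectors are uniformly sub-exponential. Bernstein's inequality and a $1/4$-net of the sphere (Vershynin, 2018) give $E\|\hat M^t_{cs}-M^t_{cs}\|\le C\sqrt{Tp/n}$. The largest of these errors, denoted by $e_*$, satisfies

$$Ee_*\le CTN^{N+1}\sqrt{Tp/n}\le CN^{-N-1}.$$

Let $\Psi_t=\sum_{s\le N}E\{m_s(U)-f^t_s(X)\}^2$, with the sample held fixed. Then $\Psi_1\le N$. For the pair selected in Step 2,

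$$\operatorname{sign}(\hat\lambda_t)v_t'M^t_{cs}v_t\ge\rho_t-2e_*.$$

Truncation cannot increase the squared error, and $E(v_t'\tilde X)^4\le C$. Expanding the square gives

$$\Psi_{t+1}\le\Psi_t-2T^{-1/2}(\rho_t-2e_*)+C/T.$$

Summation yields $\min_t\rho_t\le2e_*+(N+C)/(2\sqrt T)$. Finally, $\rho_{\hat t}\le\min_t\rho_t+2e_*$. ∎

Within any cell, $U$ has a new law, but the kernel from $U$ to $Y$ is unchanged. This is why coverage under every law of $U$ can take the place of linearity.

**Theorem 2.** *Suppose that $\operatorname{ord}(\pi)\le2$. For every $\epsilon>0$ there is $N_0=N_0(\pi,K,\epsilon)$ such that, whenever $N\ge N_0$ and $n\ge N^{10N+16}p$,*

$$E\Delta(\hat{\mathcal C})\le\epsilon$$

*for every $p$ and every regression satisfying (2). The dimension of $\hat V$ is at most $N^{2N+4}$, and the running time is polynomial in $n$ and $p$.*

In particular, taking the largest admissible $N$ gives a procedure with no tuning constants whose expected loss tends to zero whenever $p/n\to0$.

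**Proof.** For a law $\nu$ of $U$, define

$$I(\nu)=\iint\|\pi_u-\pi_w\|\,\nu(du)\nu(dw),\qquad \Lambda_s(\nu)=E_\nu\big[\{m_s(U)-E_\nu m_s(U)\}\tilde U\tilde U'\big].$$

By (2) and Jensen's inequality, $E\exp\{|U|^2/(2\kappa K^4)\}\le6$. Let $\mathcal R$ be the set of laws for which this exponential moment is at most $6/\epsilon$. It is weakly compact. Both $I$ and the $\Lambda_s$ are continuous on it, by continuity of $\pi$ and uniform integrability.

If every $\Lambda_s(\nu)$ vanishes, the first two inverse moments are constant, and coverage gives $I(\nu)=0$. Apply compactness to $\{\nu\in\mathcal R:I(\nu)\ge\epsilon\}$. Since $I\le1$, there are $H$ and $C$, depending only on $\pi,K,\epsilon$, such that

$$I(\nu)\le\epsilon+C\sum_{s\le H}\|\Lambda_s(\nu)\|\qquad(\nu\in\mathcal R). \tag{5}$$

Take $N\ge H$, hold the sample fixed, and omit the superscript $\hat t$. For a cell $c$ of positive probability, let $\nu_c$ be the conditional law of $U$, and let bars denote means over the cell. Write $\tilde U=\tilde B'\tilde X$, where $\|\tilde B\|^2\le3K^2$. Then

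$$\Pr(c)\Lambda_s(\nu_c)=\tilde B'M_{cs}\tilde B+E\{1_c(f_s-\bar f_s)\tilde U\tilde U'\}+(\bar f_s-\bar m_s)E(1_c\tilde U\tilde U').$$

On the cell, $|f_s-\bar f_s|\le1/N$. Also, $\Pr(c)(\bar m_s-\bar f_s)$ is the top left entry of $M_{cs}$. Second moments are bounded on $\mathcal R$, so for $\nu_c\in\mathcal R$,

$$\Pr(c)\|\Lambda_s(\nu_c)\|\le C\{\rho_{\hat t}+\Pr(c)/N\}.$$

By Markov's inequality, the remaining cells have total probability at most $\epsilon$. Convexity and (5) now give

$$\Delta(\hat{\mathcal C})\le\sum_c\Pr(c)I(\nu_c)\le2\epsilon+C(N^N\rho_{\hat t}+1/N).$$

By Lemma 1 the expectation is at most $2\epsilon+C/N$. Replace $\epsilon$ by $\epsilon/3$ and take $N$ large. Both $T$ and the number of matrices per step are at most $n/p$, which gives the running time. ∎

### 4.3. The CS and its dimension

Under (2) alone, one predictor may be a nonlinear copy of another, and the CS need not exist. To identify it, take $a=0$ and $B'B=I_\kappa$, and assume the following for some $L$ and some open ball $\mathcal D\subset\mathbb R^\kappa$ centered at zero.

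- **(C1)** $X$ has a density, and $\|\mathcal L(X+v)-\mathcal L(X)\|\le L|v|$ for all $v$. The density of $U$ is at least $1/L$ on $\mathcal D$.
- **(C2)** There is no $b\ne0$ such that $\pi_u$ is constant on every segment in $\mathcal D$ parallel to $b$.

Condition (C1) allows strongly nonlinear relations among predictors. It holds, with constants independent of $p$, for any uniformly sub-Gaussian vector plus independent $N(0,\sigma^2I_p)$ noise with fixed $\sigma>0$.

**Theorem 3.** *Assume $\operatorname{ord}(\pi)\le2$, (2), (C1) and (C2). Then the CS is $S=\mathscr S(B)$. Fix $\beta,\delta\in(0,1)$.*

(a) *There is a polynomial-time estimator $\hat S$ such that, for $n\ge Cp$, with probability at least $1-\beta$ we have $\dim\hat S=\kappa$ and $\|P_{\hat S}-P_S\|\le\delta$.*

(b) *If each $m_s$ also has bounded continuous first and second derivatives, the error bound can be replaced by*

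$$\|P_{\hat S}-P_S\|\le C\big\{\sqrt{p/n}+n^{-1/(\kappa+2)}\big\}. \tag{6}$$

*The constant $C$ and the numerical tuning constants depend only on $\pi,K,L,\mathcal D,\beta,\delta$.*

The proof is in the Appendix. When $p\ge n^{\kappa/(\kappa+2)}$, the rate is $\sqrt{p/n}$, the minimax order already for linear regression with normal predictors.

**Corollary 1.** *Let $Y=g(B'X)+\varepsilon$, with an independent nonsingular normal error and $q\ge\kappa+2$. Let $g_0$ have bounded continuous first and second derivatives. For almost every link (3), the bound (6) holds as in Theorem 3 under every design satisfying (2) and (C1). The exceptional links do not depend on $p$, $B$ or the design.*

**Proof.** Theorem 1 gives coverage and finite level sets, and the latter imply (C2). Each $m_s$ is a normal distribution function evaluated at a translate of $-g$, so it has the required derivatives. ∎

### 4.4. A converse

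Suppose that $\operatorname{ord}(\pi)>2$, and take a sub-Gaussian law of $U$ that witnesses this. Standardize it within its affine span as $U=a+AW$, where $W\in\mathbb R^r$. Then $Y$ depends on $W$, while

$$W\mid Y\ \text{has the moments of }N(0,I_r)\text{ up to order }k \tag{7}$$

with $k=2$. When $q\le\kappa$, the last construction in Theorem 1 gives (7) on an open set of links for any prescribed $k$.

Let $\Gamma$ be a uniformly distributed $p\times r$ matrix with orthonormal columns, and let $Z\sim N(0,I_p)$. Take $\Gamma$, $Z$ and $(W,Y)$ independent, and put

$$X=\Gamma W+(I-\Gamma\Gamma')Z. \tag{8}$$

Given $\Gamma$, this regression satisfies (2) with $B=\Gamma A'$ and with $K$ independent of $p$. It also satisfies the linearity and constant covariance conditions.

Let $\mathbb P$ be the law of $n$ observations that share one draw of $\Gamma$. Under $\mathbb Q$, let the predictors be independent standard normal vectors, independent of responses with the same marginal law.

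**Theorem 4.** *Assume (7), with $W$ sub-Gaussian. Let $f$ be a polynomial of total degree at most $d\le p/C$ in $X_1,\dots,X_n$, whose coefficients are square-integrable functions of $Y_1,\dots,Y_n$. Then*

$$|E_{\mathbb P}f-E_{\mathbb Q}f|^2\le\big[\exp\{Cn(d/p)^{(k+1)/2}\}-1\big]\operatorname{var}_{\mathbb Q}f,$$

*where $C$ depends only on $k$ and the law of $W$.*

**Proof.** Let $h_j(w)=E(w+iG)^{\otimes j}/\sqrt{j!}$, with $G$ standard normal, be the normalized Hermite tensor. Put $\zeta_j(Y)=E\{h_j(W)\mid Y\}$. By (7), $\zeta_j=0$ for $1\le j\le k$. Sub-Gaussianity gives

$$E\|\zeta_j\|_F^2\le E(|W|^2+|G|^2)^j/j!\le C^j.$$

The Hermite generating function and (8) give $E\{h_j(X)\mid Y,\Gamma\}=\Gamma^{\otimes j}\zeta_j(Y)$.

Expand $f$ in Hermite tensors, conditionally on the responses. The responses are independent of $\Gamma$ and have the same law under $\mathbb P$ and $\mathbb Q$. With $\Gamma_1$ an independent copy of $\Gamma$, the Cauchy–Schwarz inequality bounds $|E_{\mathbb P}f-E_{\mathbb Q}f|^2$ by

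$$\operatorname{var}_{\mathbb Q}f\sum_{1\le j_1+\dots+j_n\le d}E\|\Gamma'\Gamma_1\|^{j_1+\dots+j_n}\prod_{i=1}^nE\|\zeta_{j_i}\|_F^2.$$

Each entry of $\Gamma'\Gamma_1$ is distributed as a coordinate of a uniform unit vector. Hence $E\|\Gamma'\Gamma_1\|^j\le(Cd/p)^{j/2}$ for $1\le j\le d$. With $\theta=C\sqrt{d/p}\le1/2$, the sum is at most

$$\Big(1+\sum_{j>k}\theta^j\Big)^n-1\le\exp(2n\theta^{k+1})-1.\qquad ∎$$

Thus, above order two, polynomials of degree $p^{o(1)}$ cannot separate $\mathbb P$ from $\mathbb Q$ when $n\le p^{3/2-\epsilon}$. For $q\le\kappa$, the exponent $3/2$ can be made arbitrarily large on open sets of links.

A procedure with the guarantee of Theorem 2 would separate these laws from $O(p)$ observations. To see this, choose $s$ with $\operatorname{var}m_s(U)>0$. A partition with small loss has $\operatorname{var}\Pr(Y\in A_s\mid\mathcal C)$ bounded away from zero, whereas this variance is zero under $\mathbb Q$. With boundedly many cells, boundedly many new observations distinguish the two cases.

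Low-degree bounds are standard evidence of hardness for noise-tolerant algorithms (Kunisky et al., 2019). They do not cover all algorithms. In particular, lattice methods can exploit an exactly discrete index (Zadik et al., 2022).

## 5. Examples

**The simulation model of Lue (2009).** Its informative responses are

$$Y_1=U_1+0.25\varepsilon_1e^{2(1-U_2)},\qquad Y_2=U_1-0.25\varepsilon_2e^{2U_2},$$

with independent standard normal errors. If $E(U\mid Y)$ is constant, then $\operatorname{var}U_1=\operatorname{cov}(U_1,Y_1)=0$, so $U_1$ is a constant $u_1$. Next, $2\operatorname{var}U_2=\operatorname{cov}(U_2,\log|Y_2-u_1|)=0$. The order is one, and Theorem 2 applies under every design in (2).

**A direction absent from the margins.** Let $Y\mid U$ be bivariate normal with standard margins and correlation $\tanh U$. Both marginal central subspaces are zero, although the joint one is not. Thus the equality in Proposition 1 of Lue (2009) holds in general only as an inclusion; see also Dong et al. (2022). This kernel has order one, since $\operatorname{cov}(U,Y_1Y_2)=\operatorname{cov}(U,\tanh U)>0$ for nonconstant $U$.

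**An unknown unimodal link.** Take $\kappa=q=1$ in Section 3. A nonzero finitely supported signed measure that annihilates quadratics changes sign at least three times. By Proposition 1, order greater than two therefore requires $u_1<u_2<u_3<u_4$ with $g(u_1)=g(u_3)\ne g(u_2)=g(u_4)$. Unimodal links have no such points, so Theorem 2 covers them as well as monotone links.

**Responses that must be used together.** Let $\xi$ be uniform on $\{-1,1\}^4$, and put $U=(\xi_1+2\xi_2+4\xi_3+8\xi_4)/\sqrt{85}$. At these sixteen points set $g_w(U)=\prod_{j\ne w}\xi_j$ for $w=1,\dots,4$. The four products determine $\xi$, so $g$ extends to a smooth injective curve. With additive normal errors, the joint kernel has order one.

Each $g_w(U)$, however, takes only two values and is orthogonal to every quadratic in $U$. Under (8) with $W=U$, all marginal SIR and SAVE matrices vanish, as does any weighted average of them. Theorem 4 applies to each response separately, while Theorem 2 applies to the four together.

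## 6. Conclusion

For sub-Gaussian predictors, second-order coverage under every law of the indices makes the linearity and constant covariance conditions unnecessary. Without that coverage, those conditions do not rescue low-degree methods at linear sample size. For families with identifiable mixtures, generic links have this coverage from $q=\kappa+2$ onward, and no smaller number works.

The algorithm establishes what is possible, and its constants are too large for direct use. The bound (5) comes from compactness and is not explicit. We have not determined the optimal rate for small $p$, nor a null distribution for testing the dimension.

## Appendix

**Proof of Theorem 3.** Let $m=(m_1,\dots,m_H)'$. The directions along which $m$ is constant in $\mathcal D$ form a subspace that decreases with $H$. By (C2), we can fix $H$ for which it is zero. Let $\phi(Y)$ be the vector of indicators of $A_1,\dots,A_H$.

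For a subspace or partition $V$, put $\ell(V)=E|m(U)-E\{m(U)\mid V\}|^2$. Here we condition on $P_VX$ or on the cell of $X$.

If $\chi\ge0$ and $0\le\psi(x)\le\chi(x)+\chi(x+v)$, then

$$E\psi(X)\le2E\chi(X)+L|v|\sup\psi. \tag{A.1}$$

Indeed, integrate against the minimum of the density at $x$ and at $x+v$. By (C1), this omits mass at most $L|v|$.

*Step 1: identification.* We claim that for each $\delta>0$ there is $\epsilon>0$, uniform over $p$ and the designs, such that every subspace $V$ satisfies

$$\ell(V)\le\epsilon\ \Longrightarrow\ \|Q_VB\|\le\delta. \tag{A.2}$$

Otherwise there are regressions and subspaces with $\ell(V_j)\to0$, and unit vectors $v_j\perp V_j$ with $b_j=B_j'v_j\to b\ne0$. Apply (A.1) with shift $\tau v_j$. Take $\chi$ to be the norm of the residual in $\ell(V_j)$, and take

$$\psi(x)=1_{\mathcal D}(B_j'x)\,|m(B_j'x+\tau b_j)-m(B_j'x)|.$$

Letting $j\to\infty$ gives

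$$\int_{\mathcal D}|m(u+\tau b)-m(u)|\,du\le L^2\tau\sup_{\mathcal D}|m(u+\tau b)-m(u)|=o(\tau).$$

The distributional derivative of $m$ along $b$ therefore vanishes on $\mathcal D$, a contradiction. By (A.2), every sufficient subspace contains $S$, so $S$ is the CS.

*Step 2: selection.* Take $\epsilon$ from (A.2). For a $p\times j$ matrix $F$, let $\mathcal G_F$ classify $F'X$ by a grid of mesh $\eta$ on $[-1/\eta,1/\eta]^j$, with one further cell for the complement. Since $m$ is bounded and continuous, (2) lets us fix $\eta<1$ such that $\ell(\mathcal G_F)\le\epsilon/4$ whenever $j=\kappa$ and $\|F-B\|\le2\eta$.

We have $\ell(\hat V)\le H\Delta(\hat{\mathcal C})$. By Theorem 2 and (A.2), a large fixed $N$ gives $\|Q_{\hat V}B\|\le\eta$ with probability at least $1-\beta/2$.

For each $j\le\dim\hat V$, take an $\eta$-net of the $p\times j$ matrices with columns in $\hat V$ and norm at most one. The number of candidates and their numbers of cells are bounded. Using boundedly many new observations, estimate each risk

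$$E|\phi-E(\phi\mid\mathcal G_F)|^2=E|\phi-m(U)|^2+\ell(\mathcal G_F)$$

by the within-cell mean square. All estimates are accurate to $\epsilon/8$ with probability at least $1-\beta/2$.

Among the candidates within $\epsilon/2$ of the smallest estimate, choose one with the fewest columns. A candidate within $2\eta$ of $B$ qualifies. The chosen $F$ therefore has at most $\kappa$ columns and satisfies $\ell(\mathscr S(F))\le\ell(\mathcal G_F)\le\epsilon$. By (A.2) and $\delta<1$, its span $\hat S$ has dimension $\kappa$ and $\|P_{\hat S}-P_S\|\le\delta$. This proves (a).

*Step 3: a pilot Jacobian.* Assume the smoothness in (b), and write $\dot m$ for the Jacobian. Choose concentric balls $\mathcal D_1\subset\mathcal D_0\subset\mathcal D$ with strictly increasing radii, such that $\int_{\mathcal D_1}\dot m'\dot m$ is positive definite. Let $\gamma>0$ be small, and apply (a) with $\delta$ sufficiently small in terms of $\gamma$. The constants $c,C$ in Steps 3 and 4 do not depend on $\gamma$.

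Let $B_0$ be an orthonormal basis of $\hat S$. Put $B_*=B(B_0'B)^{-1}$ and $m_*(z)=m(B'B_0z)$. Then $E(\phi\mid X)=m_*(B_*'X)$, $B_0'B_*=I$ and $\|B_*-B_0\|_F\le\gamma/2$.

For $z$ in a grid of mesh $\gamma$ covering $\mathcal D_0$, average $\phi$ over the window $|B_0'X-z|\le\gamma^2$. As $\delta\to0$, $B_0'X-B_*'X$ tends to zero in probability, uniformly under (2). For small $\delta$, condition (C1) then bounds each window probability away from zero, and each population average is within $C\gamma^2$ of $m_*(z)$.

Difference quotients based on boundedly many new observations thus give, with probability at least $1-\beta$, a piecewise constant matrix function $G$ with $\|G-\dot m_*\|\le C\gamma$ on $\mathcal D_0$. Set $G=0$ elsewhere, and condition on these estimates.

*Step 4: one correction.* Suppose that $B_0'B_t=I$ and that $R=B_*-B_t$ has $\|R\|_F\le\gamma$. Slice $B_t'X$ into cubes of side $h\le\gamma$. Let $z(X)$ be the center of its cube, write $G_t=G\{z(X)\}$, and let bars denote conditional means given the cube. Define

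$$\zeta=R'(X-\bar X),\qquad \Phi=Q_{\hat S}E\{X(\phi-\bar\phi)'G_t\},\qquad \Phi_0=Q_{\hat S}E(X\zeta'G_t'G_t).$$

On $\{z(X)\in\mathcal D_0\}$, Taylor expansion at $z(X)$ shows that $m_*(B_*'X)-\bar\phi-G_t\zeta$ has $L^2$ norm at most $C(\gamma\|R\|_F+h)$. Condition (2) gives $\|E(Xw')\|_F\le C(E|w|^2)^{1/2}$ for any random vector $w$. Since $Q_{\hat S}R=R$,

$$\|\Phi-\Phi_0\|_F\le C(\gamma\|R\|_F+h),\quad \|\Phi_0\|_F\le C\|R\|_F,\quad \operatorname{tr}(R'\Phi_0)=E|G_t\zeta|^2. \tag{A.3}$$

The columns of $R$ are orthogonal to $B_0$, and $\|B_t-B_0\|\le2\gamma$. There is therefore a unit vector $v\perp\mathscr S(B_t)$ for which $b=R'v$ has $|b|\ge\|R\|/2$.

Shifting $X$ by $\tau v$ preserves its cube and adds $\tau G_tb$ to $G_t\zeta$. Apply (A.1) with $\psi=\tau^2|G_tb|^2$ and $\chi=2|G_t\zeta|^2$ to obtain

$$\tau^2E|G_tb|^2\le4E|G_t\zeta|^2+C\tau^3|b|^2.$$

As $\gamma\to0$, $z(X)-B_*'X$ tends to zero in probability, uniformly. The choice of $\mathcal D_1$ and (C1) thus give $E|G_tb|^2\ge c|b|^2$ for small $\gamma$. A small fixed $\tau$ yields $E|G_t\zeta|^2\ge c\|R\|_F^2$.

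Choose a small step size $\alpha$, and then a small $\gamma$. By (A.3), there is $\theta\in(0,1)$ such that

$$\|R-\alpha\Phi\|_F\le\theta\|R\|_F+Ch. \tag{A.4}$$

*Step 5: iteration.* Use $n_t$ new observations to estimate the cube means $\bar\phi$, assigning zero to empty cubes. Use another $n_t$ to form the sample version $\hat\Phi$. Only $O(h^{-\kappa})$ cubes have $G_t\ne0$. The estimated means have integrated mean squared error $O(h^{-\kappa}/n_t)$ on them, and $E|X|^2\le Cp$. Hence

$$E\|\hat\Phi-\Phi\|_F\le C\sqrt{(p+h^{-\kappa})/n_t}.$$

Take $h=n_t^{-1/(\kappa+2)}$ and $B_{t+1}=B_t+\alpha\hat\Phi$, which preserves $B_0'B_t=I$. Write $r(n)=\sqrt{p/n}+n^{-1/(\kappa+2)}$. While the error is at most $\gamma$, (A.4) gives

$$\|B_*-B_{t+1}\|_F\le\theta\|B_*-B_t\|_F+\xi_t,\qquad \xi_t\ge0,\quad E\xi_t\le Cr(n_t).$$

Set $\xi_t=0$ after any exit from this region.

Choose $n_t=\lceil C_0p\,\theta^{-t}\rceil$. For large $C_0$, Markov's inequality gives $\sum_t\xi_t\le\gamma/2$ with probability at least $1-\beta$. On this event no exit occurs.

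Run as many steps as the remaining sample allows, say $t_*$, so that $n_{t_*}$ is of order $n$. Then $\theta^{t_*}\le Cp/n$ and $r(n_t)\le C\theta^{-(t_*-t)/2}r(n)$. Consequently,

$$\theta^{t_*}\gamma+\sum_{t<t_*}\theta^{t_*-1-t}E\xi_t\le Cr(n).$$

A final application of Markov's inequality bounds $\|B_*-B_{t_*}\|_F$ by $Cr(n)$, with total failure probability at most $4\beta$. All singular values of both matrices are at least one, so the same order bounds the distance between their projections. Replacing $\beta$ by $\beta/4$ proves (b). ∎
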